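# A short proof of the consistency of the smooth residual bootstrap in homoscedastic nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neumeyer (2006) proved that the smooth residual bootstrap reproduces the limit law of the empirical process of Nadaraya–Watson residuals in a homoscedastic model with one covariate. We give a short, self-contained proof. It uses no entropy bounds for smooth function classes, no derivatives of the regression estimators and no estimator of the error density. We assume a Lipschitz regression function, a positive Lipschitz design density on $[0,1]$, a Lipschitz error density, a bounded symmetric kernel with compact support, and five moments for the errors and the centered smoothing noise. The bandwidth satisfies $nh^4\to0$ and $nh^{3+\alpha}\to\infty$ for some $\alpha>0$. The smoothing parameter of the bootstrap may tend to zero at any rate, or be zero.

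AMS Classification: 62G09, 62G08, 62G30

Keywords and Phrases: kernel regression, residual empirical process, sample splitting, smooth bootstrap

Running title: A short proof for the residual bootstrap

## 1 Introduction

The empirical process of nonparametric regression residuals has a Gaussian limit whose covariance involves the unknown error density [Akritas and Van Keilegom (2001)]. Critical values are therefore usually obtained by resampling. In the smooth residual bootstrap one draws from the centered residuals and adds a small independent noise. Koul and Lahiri (1994) justified this method for linear models. For nonparametric regression its consistency is the main result, Theorem 3.2, of Neumeyer (2006). That paper appeared in a journal in 2009; we use the numbering of the preprint. Neumeyer and Van Keilegom (2019) later showed that the noise can be omitted, by reducing the unsmoothed bootstrap to the smooth one.

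Neumeyer's proof is the only one known to us. The difficulty is that every residual depends on many other observations. She overcomes it by placing the estimated functions in fixed smoothness classes and proving a limit theorem uniformly over those classes. This requires three groups of auxiliary results:

- Hölder bounds for the derivatives of the regression estimator and of its bootstrap version (her Propositions 6.1 and 6.2 and Lemma 6.5);
- a uniform rate, a Hölder bound and a tail bound for the estimated error law (her Lemma 6.3 and Proposition 6.8);
- entropy bounds for indicator classes built from these functions (her Lemma 6.6 and Proposition 6.7).

Our proof needs none of them. It rests on two observations.

The first is that the sample can be split inside the proof, without changing the estimator. Let $h$ be the bandwidth and deal the ordered design points into $M$ classes in turn. One class contributes about $(nhM)^{-1/2}$ to the noise in a fitted value, which is negligible against $n^{-1/2}$ if $M\gg1/h$. Once this contribution is deleted, the residuals of a class are independent given the other classes. An elementary maximal inequality then applies to each class. Adding the $M$ bounds gives $(M^2/(nh))^{1/4}$ up to logarithms, which is small if $M\ll\sqrt{nh}$. The condition $nh^{3+\alpha}\to\infty$ leaves room between these two requirements.

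The second is that this argument needs no error density. It suffices that the error distribution function be locally linear up to $o(n^{-1/2})$. The residual distribution function has this property, by the same argument applied to the original sample, and centering and convolution preserve it. Thus one proposition, applied twice, proves the theorem. The outside tools are the inequalities of Bernstein and Fuk–Nagaev, the central limit theorem, and Donsker's theorem for uniform variables.

Several ingredients are borrowed. Conditioning on the other parts of a split sample goes back at least to Bickel (1982) and Schick (1986); see also Chernozhukov et al. (2018). Chen, Syrgkanis and Austern (2022) compare a full-sample estimator with leave-one-out versions to avoid entropy conditions. They treat finitely many moment functions, whereas we need uniformity over a family of indicators. The quantile coupling is that of Bickel and Freedman (1981) and is also used by Neumeyer (2006). Müller, Schick and Wefelmeyer (2004) control a linear term through the column sums of the smoother, and a convolution through a modulus of continuity, much as we do. Our contribution is to combine these devices with the two observations above.

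Section 2 describes the model. Section 3 states the bootstrap theorem and compares its assumptions with Neumeyer's. Section 4 collects the auxiliary results and section 5 contains the proofs. The heteroscedastic model is not considered.

## 2 The residual-based empirical process

We observe $\mathcal Y_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$, where
$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
For a kernel $K$ and a bandwidth $h=h_n>0$, the Nadaraya–Watson fitted values are $\hat m(X_i)=\sum_jw_{ij}Y_j$, with
$$w_{ij}=\frac{K((X_j-X_i)/h)}{nh\,\hat f_X(X_i)},\qquad \hat f_X(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{X_j-x}h\Big). \tag{2.2}$$
Our assumptions carry the letter B, to distinguish them from Neumeyer's A.1–10.

- **B.1** The $X_i$ are i.i.d. on $[0,1]$, with a density $f_X$ that is Lipschitz and bounded away from zero there. The function $m$ is Lipschitz.
- **B.2** The $\varepsilon_i$ are i.i.d. and independent of the design, with $E\varepsilon_1=0$ and $E|\varepsilon_1|^5<\infty$. Their distribution function $F$ has a bounded Lipschitz density $f$.
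- **B.3** $K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$.
- **B.4** $nh^4\to0$, and $nh^{3+\alpha}\to\infty$ for some $\alpha>0$.

By B.4 we have $h\le n^{-1/4}$ and $nh^3\ge n^{\alpha/4}$ for large $n$. Hence, for every $p>0$,
$$\sqrt n\,h^2\to0,\qquad h\log^pn\to0,\qquad nh^3/\log^pn\to\infty. \tag{2.3}$$

Let $\hat F_n$ be the empirical distribution function of the residuals $\hat\varepsilon_i=Y_i-\hat m(X_i)$, and put $R_n=\sqrt n(\hat F_n-F)$. Let $G$ be the continuous centered Gaussian process with
$$\operatorname{Cov}(G(y),G(z))=F(y\wedge z)-F(y)F(z)+f(y)f(z)\sigma^2+f(y)U(z)+f(z)U(y), \tag{2.4}$$
where $\sigma^2=E\varepsilon_1^2$ and $U(y)=E[\varepsilon_1I\{\varepsilon_1\le y\}]$.

Weak convergence refers to $\ell^\infty(\mathbb R)$ with the supremum norm $\|\cdot\|$. As in Neumeyer (2006), a process $T_n$ converges weakly to $G$ *conditionally, in probability*, if the conditional expectation of $\psi(T_n)$ tends to $E\psi(G)$ in probability for every bounded uniformly continuous functional $\psi$. Expectations and probabilities are outer ones where necessary.

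**Theorem 2.1** *In model (2.1) under B.1–4, conditionally on the design, $R_n$ converges weakly to $G$, in probability.*

This is a version of the theorem of Akritas and Van Keilegom (2001). Neumeyer quotes the unconditional form under four moments. The five-moment version is all we need, and we prove it rather than cite it.

## 3 Smooth residual bootstrap

Put $\bar e=n^{-1}\sum_j\hat\varepsilon_j$. Draw $\tilde\varepsilon_1^*,\dots,\tilde\varepsilon_n^*$ with replacement from the values $\hat\varepsilon_j-\bar e$, and set
$$\varepsilon_i^*=\tilde\varepsilon_i^*+a_nZ_i,\qquad Y_i^*=\hat m(X_i)+\varepsilon_i^*,\qquad \hat\varepsilon_i^*=Y_i^*-\sum_jw_{ij}Y_j^*.$$
The $Z_i$ are i.i.d. with density $k$ and independent of everything else.

- **B.5** $EZ_1=0$, $E|Z_1|^5<\infty$, and $0\le a_n\to0$.

Given $\mathcal Y_n$, the $\varepsilon_i^*$ are i.i.d. and centered, with distribution function
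$$\tilde F_n(y)=\int\hat F_n(y+\bar e-a_nz)\,k(z)\,dz. \tag{3.1}$$
The bootstrap process is
$$R_n^*(y)=\frac1{\sqrt n}\sum_{i=1}^n\big(I\{\hat\varepsilon_i^*\le y\}-\tilde F_n(y)\big).$$

We first state a result that covers $R_n$ and $R_n^*$ together. Put $r_n=(hn^{-1/4})^{1/2}$, so that $r_n/h\to\infty$ and $\sqrt n\,r_n^2\to0$. For functions $H$ and $g$ on $\mathbb R$ define
$$\Delta_n(H,g)=\sqrt n\sup_{y\in\mathbb R,\ |t|\le r_n}|H(y+t)-H(y)-tg(y)|.$$
An *array* of size $n$ consists of a matrix $W=(w_{ij})_{i,j\le n}$, a vector $\mu\in\mathbb R^n$, a distribution function $H$ and a function $g$, all nonrandom. The function $H$ may have jumps. Given a constant $L$ and a sequence $\rho_n\to0$, we call the array *admissible* if the following hold.

- **C.1** The rows of $W$ sum to one, $0\le w_{ij}\le\frac L{nh}I\{|i-j|\le Lnh\}$, and $\sum_{i,j}|w_{ij}-w_{ji}|\le Lnh$.
- **C.2** $|\mu_i-\mu_j|\le Lh$ whenever $w_{ij}>0$.
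- **C.3** $H$ has mean zero, $\int|y|^5\,dH(y)\le L$, and $\|H-F\|+\|g-f\|\le\rho_n$.
- **C.4** $\Delta_n(H,g)\le\rho_n$.

For $\eta_1,\dots,\eta_n$ i.i.d. with distribution function $H$, the residuals and the residual process of the array are
$$e_i=\mu_i+\eta_i-\sum_jw_{ij}(\mu_j+\eta_j),\qquad Q_n(y)=\frac1{\sqrt n}\sum_{i=1}^n\big(I\{e_i\le y\}-H(y)\big).$$

**Proposition 3.1** *Assume B.2 and B.4, and fix $L$ and $(\rho_n)$. For every bounded uniformly continuous $\psi$ we have $E\psi(Q_n)\to E\psi(G)$, uniformly over the admissible arrays of size $n$.*

The main theorem follows by checking admissibility.

**Theorem 3.2** *In model (2.1) under B.1–5, conditionally on $\mathcal Y_n$, the process $R_n^*$ converges weakly to the centered Gaussian process $G$ with covariance (2.4), in probability.*

**Remark 3.3** This contains Theorem 3.2 of Neumeyer (2006), which has the same conclusion under her assumptions A.1–4 and A.7–10.

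- Her A.1–3 ask for two continuous derivatives of $f_X$, $m$, $F$ and $K$, with $f$ and $f'$ bounded. They give B.1–3, apart from the fifth moment. Her A.4 is B.4.
- Her A.10 requires moments of order $\upsilon>1+2/\delta$ of $\varepsilon_1$ and $Z_1$. Since $\delta<1/2$ by A.8, we have $\upsilon>5$.
- The rest of B.5 is part of A.7 and A.8.

Her A.1 states the differentiability of $m$ on the open interval $(0,1)$. We read it in the usual way, with bounded derivatives, as her proof does in the uniform bias bound (6.4). Without any control of $m$ at the endpoints the conclusion is false; see Remark 5.1.

We do not need the smoothness of $k$ in A.7, the three rate conditions on $a_n$ in A.8, or A.9. The case $a_n=0$ is the unsmoothed bootstrap, whose consistency is due to Neumeyer and Van Keilegom (2019).

## 4 Auxiliary results

From now on $n$ is large and B.4 holds. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, on indices, or on the admissible array.

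We use two classical inequalities for independent centered variables $\xi_j$ with $\sum_jE\xi_j^2\le v$, and $t>0$. If $|\xi_j|\le b$, Bernstein's inequality [van der Vaart and Wellner (1996), Lemma 2.2.9] states that
$$P\Big(\Big|\sum_j\xi_j\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$
The Fuk–Nagaev inequality [Nagaev (1979), Corollary 1.8] states that, with absolute constants,
$$P\Big(\Big|\sum_j\xi_j\Big|>t\Big)\le Ct^{-5}\sum_jE|\xi_j|^5+2\exp(-ct^2/v).$$

### 4.1 Regression estimation

**Lemma 4.1** *Assume B.1 and B.3, and label the design points in increasing order. There is a constant $L$ such that the weights (2.2) satisfy C.1 with probability tending to one.*

**Proof.** Put $f_h(x)=\int K(u)f_X(x+hu)\,du$, with $f_X=0$ outside $[0,1]$. As $K$ is symmetric, $\frac12\inf_{[0,1]}f_X\le f_h\le\|f_X\|$ on $[0,1]$. On $[h,1-h]$ the function $f_h$ is Lipschitz with the constant of $f_X$.

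Before relabelling, condition on $X_i$. Then $nh\hat f_X(X_i)-K(0)$ is a sum of $n-1$ independent bounded variables, each with mean $hf_h(X_i)$ and variance at most $Ch$. By Bernstein's inequality it deviates from its mean by more than $nh^2$ with probability at most $2e^{-cnh^3}$. Likewise, an interval $[lh,(l+1)h]$ contains more than $2\|f_X\|nh$ design points with probability at most $2e^{-cnh}$. By a union bound and (2.3), with probability tending to one, every interval of length $2h$ contains at most $Cnh$ design points and
$$\max_i|\hat f_X(X_i)-f_h(X_i)|\le2h.$$

On this event $c\le\hat f_X(X_i)\le C$, so $w_{ij}\le C/(nh)$. If $w_{ij}>0$, then $|X_i-X_j|\le h$, and hence $|i-j|\le Cnh$ after relabelling. The symmetry of $K$ gives
$$|w_{ij}-w_{ji}|=w_{ij}\,\frac{|\hat f_X(X_i)-\hat f_X(X_j)|}{\hat f_X(X_j)}.$$
This is at most $Chw_{ij}$ if $X_i\in[2h,1-2h]$. It is at most $Cw_{ij}$ for the remaining indices $i$, of which there are at most $Cnh$. Since the rows sum to one, the total is at most $Cnh$. □

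**Lemma 4.2** *Let $\eta_1,\dots,\eta_n$ be independent and centered with $E|\eta_j|^5\le L$. Let $0\le\gamma_j\le L/(nh)$ be constants with $\sum_j\gamma_j\le s$. Then, for $t>0$,*
$$P\Big(\Big|\sum_j\gamma_j\eta_j\Big|>t\Big)\le\frac{Cs}{t^5(nh)^4}+2\exp\Big(-\frac{ct^2nh}s\Big).$$
*For $s=1$ and $t=h$ the right-hand side is $o(1/n)$.*

**Proof.** Apply the Fuk–Nagaev inequality, using $\sum_j\gamma_j^p\le s(L/(nh))^{p-1}$ for $p=2$ and $p=5$. For $s=1$ and $t=h$ the bound is $Cn^{-1}(nh^3)^{-3}+2e^{-cnh^3}$, which is $o(1/n)$ by (2.3). □

### 4.2 Indicators with nonrandom shifts

**Lemma 4.3** *Let $\eta_i$, $i\in J$, be i.i.d. with an arbitrary distribution function $H$, where $1\le|J|\le n$. For constants $s_i,t_i$ put*
$$D(y)=\sum_{i\in J}\big(I\{\eta_i\le y+t_i\}-I\{\eta_i\le y+s_i\}\big).$$
*If $V\ge1$ and $\sum_{i\in J}|H(y+t_i)-H(y+s_i)|\le V$ for all $y$, then $E\|D-ED\|\le C\sqrt V\log n$, with an absolute constant $C$.*

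**Proof.** Consider the $q=2|J|$ random points $\eta_i-t_i$ and $\eta_i-s_i$. Let $\lambda(y)$ be the expected number of them in $(-\infty,y]$. Put $y_0=-\infty$, $y_q=\infty$, and $y_l=\min\{y:\lambda(y)\ge l\}$ for $0<l<q$. The number $N_l$ of points in the open interval $(y_l,y_{l+1})$ satisfies $EN_l\le1$. For $y_l\le y<y_{l+1}$ we have $|D(y)-D(y_l)|\le N_l$, where $D(-\infty)=0$. Therefore
$$\|D-ED\|\le\max_{l<q}|D(y_l)-ED(y_l)|+\max_{l<q}|N_l-EN_l|+2.$$
At most $4n$ centered variables $S$ occur on the right. Each is a sum over $i\in J$ of independent centered terms bounded by $2$, and has variance at most $2V$. Take $\theta=1/(2\sqrt V)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $Ee^{\pm\theta S}\le e^{2V\theta^2}\le2$. Jensen's inequality now gives
$$\theta\,E\max_S|S|\le\log\sum_SE\big[e^{\theta S}+e^{-\theta S}\big]\le\log(16n).\qquad\square$$

### 4.3 The limit process

Assume B.2 and write $\omega(z,\delta)=\sup_{|y-y'|\le\delta}|z(y)-z(y')|$. For independent uniform variables $U_i$ on $(0,1)$ put
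$$\beta_n(t)=\frac1{\sqrt n}\sum_{i=1}^n(I\{U_i\le t\}-t),\qquad \zeta_n=\frac1{\sqrt n}\sum_{i=1}^nF^{-1}(U_i).$$
By Donsker's theorem, $\beta_n$ converges weakly in $\ell^\infty[0,1]$ to a Brownian bridge $\beta$, and $\omega(\beta_n,\delta_n)=o_p(1)$ whenever $\delta_n\to0$. Together with the multivariate central limit theorem, this shows that $(\beta_n,\zeta_n)$ converges to a centered Gaussian pair $(\beta,\zeta)$. Hence
$$\beta_n\circ F+f\zeta_n\ \text{ converges weakly to }\ \beta\circ F+f\zeta. \tag{4.1}$$
The limit has the covariance of $I\{\varepsilon_1\le y\}+f(y)\varepsilon_1$, which is (2.4). It is therefore $G$, and its paths are bounded and uniformly continuous.

Suppose that processes $T_n$ with right-continuous paths converge weakly to $G$, either unconditionally or conditionally in probability. Then
$$\delta_n\|T_n\|+\omega(T_n,\delta_n)=o_p(1)\quad\text{whenever }0<\delta_n\to0. \tag{4.2}$$
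Indeed, $\psi_\delta(z)=\min\{1,\delta\|z\|+\omega(z,\delta)\}$ is bounded, Lipschitz in $z$ and nondecreasing in $\delta$, and $\psi_\delta(T_n)$ is measurable. Thus $\limsup_nE\psi_{\delta_n}(T_n)\le E\psi_\delta(G)$ for every $\delta>0$. The right-hand side tends to zero with $\delta$.

## 5 Proofs of the main results

**Proof of Proposition 3.1.** It suffices to show that $Q_n$ converges weakly to $G$ along an arbitrary sequence of admissible arrays with sizes tending to infinity. Uniformity then follows by choosing a nearly worst array of each size.

Divide an increment $t$ into $\lceil|t|/r_n\rceil$ equal steps and apply C.4. Since $\|g\|\le C$ and $r_n\ge n^{-1/2}$, this gives
$$|H(y+t)-H(y)|\le C(|t|+n^{-1/2})\qquad\text{for all }y,t. \tag{5.1}$$

*Step 1: splitting the sample.* Put
$$M=\lceil h^{-1}\log^4n\rceil,\qquad \tau=\frac1{\sqrt n\log n},$$
and write $i\sim j$ if $i\equiv j\pmod M$. By (2.3) we have $1/h\le M\le nh$. So each of the $M$ classes has at most $2nh$ elements, and C.1 gives, for every $i$,
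$$\sum_{j:\,j\sim i}(w_{ij}+w_{ji})\le\frac{2L}{nh}\Big(\frac{2Lnh}M+1\Big)\le\frac CM,\qquad \sum_jw_{ji}\le C. \tag{5.2}$$
Decompose $e_i=\eta_i-b_i-u_i-v_i$, where
$$b_i=\sum_jw_{ij}(\mu_j-\mu_i),\qquad u_i=\sum_{j:\,j\sim i}w_{ij}\eta_j,\qquad v_i=\sum_{j:\,j\not\sim i}w_{ij}\eta_j.$$
From C.2, from $\sum_jw_{ij}^2\le L/(nh)$, and from Lemma 4.2, respectively,
$$|b_i|\le Lh,\qquad E|v_i|\le C(nh)^{-1/2},\qquad P\big(\max_i|v_i|>h\big)\to0. \tag{5.3}$$
By (5.2), Lemma 4.2 applies to $u_i$ with $s=C/M$ and $t=\tau$. It yields
$$P(|u_i|>\tau)\le\frac C{\sqrt n}\,\frac{\log n}{nh^3}+2e^{-c\log^2n}=o(n^{-1/2}).$$
By Markov's inequality,
$$\nu_n:=\#\{i:|u_i|>\tau\}=o_p(\sqrt n). \tag{5.4}$$
We drop the $u_i$ until Step 5 and study
$$T_n(y)=\frac1{\sqrt n}\sum_i\big(I\{\eta_i\le y+b_i+v_i\}-H(y)\big).$$

*Step 2: the fluctuation.* For $t\in\mathbb R^n$ let
$$\Gamma_t(y)=\frac1{\sqrt n}\sum_i\big(I\{\eta_i\le y+t_i\}-H(y+t_i)\big).$$
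The $b_i$ are nonrandom. By (5.1) and (5.3), Lemma 4.3 applies to all indices, with shifts $0$ and $b_i$ and with $V=Cnh$. Hence
$$E\|\Gamma_b-\Gamma_0\|\le C\sqrt h\log n\to0.$$

Now fix a class $J$ and condition on $\{\eta_j:j\notin J\}$. The $v_i$ with $i\in J$ become constants, while the $\eta_i$ with $i\in J$ remain i.i.d. So Lemma 4.3 applies conditionally, with shifts $b_i$ and $b_i+v_i$ and with
$$V_J=1+C\sum_{i\in J}(|v_i|+n^{-1/2}).$$
From (5.3) and $|J|\le2nh$ we get $EV_J\le C\sqrt{nh}$. Summing over the classes and using Jensen's inequality and (2.3),
$$E\|\Gamma_{b+v}-\Gamma_b\|\le\frac{C\log n}{\sqrt n}\sum_J\sqrt{EV_J}\le\frac{CM(nh)^{1/4}\log n}{\sqrt n}\le\frac{C\log^5n}{(nh^3)^{1/4}}\to0.$$
Thus $\|\Gamma_{b+v}-\Gamma_0\|=o_p(1)$.

*Step 3: the drift.* By (5.3), $\max_i|b_i+v_i|\le r_n$ with probability tending to one. Hence C.4 gives, uniformly in $y$,
$$T_n(y)-\Gamma_{b+v}(y)=\frac1{\sqrt n}\sum_i\big(H(y+b_i+v_i)-H(y)\big)=\frac{g(y)}{\sqrt n}\sum_i(b_i+v_i)+o_p(1).$$
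Interchanging $i$ and $j$, and using C.1 and C.2,
$$\Big|\sum_ib_i\Big|=\frac12\Big|\sum_{i,j}(w_{ij}-w_{ji})(\mu_j-\mu_i)\Big|\le L^2nh^2=o(\sqrt n).$$
Next, $\sum_iv_i=\sum_jd_j\eta_j$, where $d_j=\sum_{i:\,i\not\sim j}w_{ij}$ lies in $[0,C]$ by (5.2). As the rows of $W$ sum to one,
$$d_j-1=\sum_i(w_{ij}-w_{ji})-\sum_{i:\,i\sim j}w_{ij}.$$
Therefore, by C.1 and (5.2),
$$E\Big(\sum_iv_i-\sum_j\eta_j\Big)^2\le C\sum_j|d_j-1|\le C\Big(nh+\frac nM\Big)=o(n).$$
Combining these bounds with Step 2, we obtain, uniformly in $y$,
$$T_n(y)=\Gamma_0(y)+\frac{g(y)}{\sqrt n}\sum_i\eta_i+o_p(1). \tag{5.5}$$

*Step 4: the limit.* On an enlarged probability space write $\eta_i=H^{-1}(U_i)$ with independent uniform $U_i$. Then $\Gamma_0=\beta_n\circ H$, so
$$\|\Gamma_0-\beta_n\circ F\|\le\omega(\beta_n,\rho_n)=o_p(1).$$
Since $\|H-F\|\to0$, we have $H^{-1}\to F^{-1}$ almost everywhere on $(0,1)$. The fifth moments are bounded, so the convergence also holds in $L^2(0,1)$. Both laws are centered, and hence
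$$E\Big(\frac1{\sqrt n}\sum_i\eta_i-\zeta_n\Big)^2=\int_0^1\big(H^{-1}(t)-F^{-1}(t)\big)^2dt\to0.$$
As $\|g-f\|\to0$, (5.5) becomes $T_n=\beta_n\circ F+f\zeta_n+o_p(1)$. By (4.1), $T_n$ converges weakly to $G$.

*Step 5: restoring the $u_i$.* If $|u_i|\le\tau$, then
$$I\{\eta_i\le y-\tau+b_i+v_i\}\le I\{e_i\le y\}\le I\{\eta_i\le y+\tau+b_i+v_i\}.$$
Sum over $i$, allowing for the $\nu_n$ exceptional indices, and apply C.4 with $t=\pm\tau$. This gives
$$\|Q_n-T_n\|\le\omega(T_n,\tau)+\sqrt n\,\tau\|g\|+\rho_n+\frac{\nu_n}{\sqrt n}.$$
The right-hand side is $o_p(1)$ by (4.2) and (5.4). So $Q_n$ converges weakly to $G$. □

In the next two proofs the observations are labelled so that $X_1\le\dots\le X_n$, and $W$ is the matrix (2.2). This changes neither $R_n$ nor the conditional law of $R_n^*$. Given the design, the errors are still i.i.d. with distribution function $F$. By Lemma 4.1, C.1 holds with probability tending to one.

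**Proof of Theorem 2.1.** Given the design, $R_n$ is the residual process of the array with $\mu_i=m(X_i)$, $H=F$ and $g=f$. Condition C.2 holds because $m$ is Lipschitz, and C.3 holds by B.2. Since $f$ is Lipschitz,
$$\Delta_n(F,f)\le C\sqrt n\,r_n^2\to0, \tag{5.6}$$
which gives C.4. The assertion follows from Proposition 3.1. □

**Proof of Theorem 3.2.** Given $\mathcal Y_n$, the process $R_n^*$ is the residual process of the array with
$$\mu_i=\hat m(X_i),\qquad H=\tilde F_n,\qquad g(y)=\int f(y+\bar e-a_nz)\,k(z)\,dz.$$
We check C.2–4. Use the Lipschitz property of $m$, and apply Lemma 4.2 conditionally on the design. With probability tending to one,
$$\max_i|\hat\varepsilon_i-\varepsilon_i|=\max_i|\hat m(X_i)-m(X_i)|\le Ch+\max_i\Big|\sum_jw_{ij}\varepsilon_j\Big|\le(C+1)h.$$
On this event C.2 holds, again because $m$ is Lipschitz. With the law of large numbers, the same bound shows that $\bar e=o_p(1)$ and that, for a sufficiently large constant $L$,
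$$E\big[|\varepsilon_1^*|^5\mid\mathcal Y_n\big]\le C\Big(\frac1n\sum_i|\varepsilon_i|^5+h^5+|\bar e|^5+a_n^5E|Z_1|^5\Big)\le L$$
with probability tending to one. The mean of $\tilde F_n$ is zero by construction.

Since $F$ and $f$ are Lipschitz, (3.1) gives
$$\|\tilde F_n-F\|+\|g-f\|\le n^{-1/2}\|R_n\|+C\big(|\bar e|+a_nE|Z_1|\big). \tag{5.7}$$
The pair $(\tilde F_n,g)$ is an average of translates of the pair $(\hat F_n,f)$. Translation does not change $\Delta_n$, and averaging does not increase it. Hence
$$\Delta_n(\tilde F_n,g)\le\Delta_n(\hat F_n,f)\le\Delta_n(F,f)+\omega(R_n,r_n). \tag{5.8}$$

By Theorem 2.1, (4.2) and (5.6), the right-hand sides of (5.7) and (5.8) are $o_p(1)$. So there is a nonrandom sequence $\rho_n\to0$ that bounds both with probability tending to one. The bootstrap array is therefore admissible with probability tending to one. Proposition 3.1 now gives $E[\psi(R_n^*)\mid\mathcal Y_n]\to E\psi(G)$ in probability for every bounded uniformly continuous $\psi$. □

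**Remark 5.1** This example is not used above. It shows that smoothness of $m$ on the open interval alone is insufficient, as claimed in Remark 3.3. Take $m(x)=e^{1/x}$, a uniform design, standard normal $\varepsilon_i$ and $Z_i$, $K(u)=\frac{35}{32}(1-u^2)_+^3$, $h=n^{-0.3}$ and $a_n=1/\log n$. The following statements hold with probability tending to one.

We have $\min_jX_j\le n^{-1/2}$ and $\max_j|\varepsilon_j|\le n$, and $w_{ij}\ge1/n$ whenever $|X_i-X_j|\le h/2$. At least $nh/5$ design points lie in $[h/4,h/2]$, and their residuals are at most $e^{4/h}+2n-e^{\sqrt n}/n\le-n^2$. For $X_i\ge1/2$ we still have $|\hat\varepsilon_i-\varepsilon_i|\le Ch$. Thus $\tilde F_n$ gives mass at least $c$ to the unit interval $A$ centered at $-\bar e$, and mass at least $h/10$ to $(-\infty,-\bar e-n^2]$. Every interval of length $n$ therefore has mass at most $1-h/10$.

Put $q(\xi)=\sup_xP(x\le\xi\le x+1)$. For independent $\xi_j$, the Kolmogorov–Rogozin inequality [Rogozin (1961)] states that $q(\sum_j\xi_j)\le C(\sum_j(1-q(\xi_j)))^{-1/2}$. Lemma 4.1 does not involve $m$, so C.1 holds, and every row of $W$ has at least $cnh$ off-diagonal entries of size at least $1/n$. It follows that $P(\hat\varepsilon_i^*\in A\mid\mathcal Y_n)\le C(nh^2)^{-1/2}\to0$, uniformly in $i$. Since $\tilde F_n$ gives $A$ mass at least $c$, we conclude that $\|R_n^*\|\to\infty$ in probability.
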